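\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Esh}{E_{\text{sh}}}

\begin{document}

\begin{frontmatter}

\title{Semi-hard Negative Mining Learns the Optimal Ranking:\\ Consistency, Rates and the Critical Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what is learned by stochastic gradient descent on the triplet loss with semi-hard negative mining.
The likelihood ratio between positives and negatives is assumed to be a decreasing function of an unknown distance, and this function is also unknown and may change with every anchor.
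We prove a distribution-free inequality for the expected update and deduce global convergence to the Bayes-optimal ranking for a class of nonlinear embeddings.
For Mahalanobis metrics, the mean squared error after $T$ batches of $N$ negatives is $O(T^{-1}+N^{-2})$, for every fixed margin and every initialization.
We also show that the minimax rate over all estimators is $T^{-1}+(NT)^{-2/3}$, attained by a two-sided form of the mining rule.
Hence the parametric rate is achievable exactly when $N\gtrsim\sqrt{T}$, and ordinary semi-hard mining achieves it whenever any method does.
In the same model, every fixed convex loss has a worst-case bias that no batch size removes.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The purpose of metric learning is to find a distance under which items related to a query are ranked ahead of unrelated ones.
Much of the field trains such distances with the triplet loss~\citep{weinberger2009,schroff2015,hermans2017}, and the outcome depends strongly on which negatives are used.
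Semi-hard mining, introduced with FaceNet~\citep{schroff2015}, uses negatives that are farther from the anchor than the positive by less than a margin $\alpha$, commonly the nearest such negative in the batch~\citep{song2017}.
The rule is puzzling, since it trains only on triplets that are already ordered correctly, and it was introduced together with very large batches.
Kimura~\citep{kimura2025} asked how the margin, the batch size and the data distribution affect this method, and studied the value of the loss at a fixed embedding through Edgeworth expansions.
Other analyses of mining concern label noise~\citep{le2018} or the collapse caused by the hardest negatives~\citep{xuan2020,xu2022}.
To our knowledge, it has not been shown that semi-hard training converges to a correct metric, or how large the batch must be.

Guarantees for other methods do not settle these questions.
Generalization bounds are available for linear and kernel metrics~\citep{jain2017,tatli2025}, and a Mahalanobis metric can be recovered from triplets when the link between distances and probabilities is known~\citep{jain2017,olson2026}.
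Convex contrastive losses are consistent for ranking when minimized over all scoring functions~\citep{li2026}.
Single-index methods~\citep{kalai2009,balabdaoui2019} allow an unknown link, but they estimate it and therefore need many observations that share it.
In metric learning, the way in which similarity decays with distance can differ between anchors, and an anchor may come with only one positive.

This paper analyzes the training iterates under unknown, anchor-dependent links.
We prove that semi-hard mining learns the optimal ranking (Theorems~\ref{thm:free} and~\ref{thm:bayes}) and recovers a Mahalanobis metric with squared error $O(T^{-1}+N^{-2})$ (Theorem~\ref{thm:rate}).
We then find the minimax rate for every batch size $N$ and every number of batches $T$ (Corollary~\ref{cor:minimax}), and show that no fixed convex loss is consistent (Proposition~\ref{prp:convex}).
The main observation is that the mined negative is the successor of the positive in the sorted batch, so that the unknown link telescopes out of the expected update.

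Several ingredients have earlier sources.
The telescoping step is a form of cyclical monotonicity~\citep{rockafellar1966}, and removing a nuisance function by differencing sorted neighbors is familiar from~\citep{yatchew1997}.
We track the distance to the target as in~\citep{kalai2009,nemirovski2009}.
Restricting updates to a narrow band is used for noisy halfspaces in~\citep{dktz2020}, where convex surrogates are also known to have limitations~\citep{dgt2019}.
For $N=1$ our model resembles the panel model of Manski~\citep{manski1987}, and our rate becomes the cube-root rate of maximum score estimation~\citep{kim1990}.
The lower bound perturbs two nuisance functions with common random signs, following an idea of~\citep{robins2009}.

\section{Preliminary}
Let $\mathcal{X}$ be the input space and let $\Theta$ be a closed convex subset of a Hilbert space.
For $\theta\in\Theta$, let $d_\theta(a,x)\in[0,D]$ be a dissimilarity that is differentiable in $\theta$, such as $\|f_\theta(a)-f_\theta(x)\|^2$ for an embedding $f_\theta$.
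Batches are i.i.d., and each is generated from an unobserved context $U$, which determines an anchor $X_a$ and two distributions $P_U$ and $Q_U$.
Given $U$, a positive $X_p\sim P_U$ and negatives $Y_1,\dots,Y_N\sim Q_U$ are drawn independently.
We write $Y,Y'$ for further independent draws from $Q_U$.
The anchor is usually omitted from the notation, so that $d_\theta(x)$ means $d_\theta(X_a,x)$.

Throughout, we assume that there are a target $d_*\colon\mathcal{X}^2\to[0,D]$, a constant $K\ge1$ and links $\rho_U\colon\mathbb{R}\to\mathbb{R}$ such that
\begin{equation}
    \frac{dP_U}{dQ_U}(x)=\rho_U(d_*(x)),\qquad \frac1K\le\frac{\rho_U(s)-\rho_U(t)}{t-s}\le K\quad\text{for all } s<t. \label{eq:model}
\end{equation}
A link given on an interval can be extended linearly, and need not be positive outside that interval.
By the Neyman--Pearson lemma, sorting by $d_*$ is the Bayes-optimal ranking in every context.
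Since $\rho_U(d_*(Y))$ has conditional mean one, $\rho_U$ equals one somewhere in $[0,D]$.
Hence, for $b\ge0$,
\begin{equation}
    |\rho_U(s)|\le L_b\coloneqq1+K(D+b)\qquad\text{for } s\in[-b,D+b]. \label{eq:bounded}
\end{equation}

To mine a negative, sort $X_p,Y_1,\dots,Y_N$ by increasing $d_\theta$, breaking ties uniformly at random.
If $X_p$ is not last, let $X_n$ be the point that follows it, and put $\Delta\coloneqq d_\theta(X_n)-d_\theta(X_p)$.
The semi-hard event is $\Esh\coloneqq\{X_p\text{ is not last and }\Delta<\alpha\}$, and on this event the triplet loss is $\alpha-\Delta$.
Training starts from an arbitrary $\theta_1\in\Theta$ and uses a fresh batch at each step:
\begin{equation}
    \theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta_tZ_t(\theta_t)\big),\qquad Z(\theta)\coloneqq1_{\Esh}\big[\nabla_\theta d_\theta(X_n)-\nabla_\theta d_\theta(X_p)\big]. \label{eq:sgd}
\end{equation}
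Here $\Pi_\Theta$ is the projection onto $\Theta$, and $Z_t$ is $Z$ evaluated on batch $t$.

We record two consequences of exchangeability.
Given $U$, draw $N+1$ independent points from $Q_U$ and sort them in the same way as $x_0,\dots,x_N$.
Put
\begin{equation*}
    s_i\coloneqq d_\theta(x_i),\qquad r_i\coloneqq\rho_U(d_*(x_i)),\qquad \Av[w_i]\coloneqq\frac1{N+1}\,\E\sum_{i=0}^{N-1}w_i .
\end{equation*}
A batch has density $\rho_U(d_*(X_p))$ with respect to $Q_U^{N+1}$.
Under $Q_U^{N+1}$, the rank of $X_p$ is uniform and independent of the sorted sample.
Thus, for bounded $F$,
\begin{equation}
    \E\big[1_{\{X_p\text{ is not last}\}}F(X_p,X_n)\big]=\Av\big[r_iF(x_i,x_{i+1})\big]. \label{eq:exchange}
\end{equation}
For the point that precedes $X_p$, the corresponding expectation is $\Av[r_{i+1}F(x_{i+1},x_i)]$.

Next, for a bounded function $\psi(a,x)$, define
\begin{equation*}
    v_\psi(s)\coloneqq\Var\big(\psi(Y)\mid U,\,d_\theta(Y)=s\big),\qquad V_\theta(\psi)\coloneqq\E\,v_\psi(d_\theta(Y)),\qquad u_i\coloneqq\psi(x_{i+1})-\psi(x_i).
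\end{equation*}
Given $U$ and $s_0,\dots,s_N$, the points $x_i$ are independent with distributions $Q_U(\,\cdot\mid d_\theta=s_i)$.
Therefore,
\begin{equation}
    \E\big[u_i^2\mid U,s_0,\dots,s_N\big]\ge v_\psi(s_i)+v_\psi(s_{i+1}),\qquad\text{and so}\qquad \Av[u_i^2]\ge V_\theta(\psi). \label{eq:variance}
\end{equation}
We assess an embedding by $V_\theta(d_*)$, the variance of the target distance that the learned distance leaves unexplained, and by the ranking error
\begin{equation*}
    \mathcal{R}(\theta)\coloneqq\mathbb{P}\big(d_\theta(Y)\le d_\theta(Y'),\ d_*(Y)>d_*(Y')\big).
\end{equation*}

\section{Main Results}
We begin with an inequality showing that the expected update points from $d_\theta$ toward $d_*$, up to an error of order $1/N$.
It requires no condition on $Q_U$.

\begin{lemma}
    \label{lem:key}
    Let $\theta\in\Theta$, let $|\psi|\le b$, and suppose that $\E[(d_*-d_\theta-\psi)(Y)^2]\le\varepsilon^2$.
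    Then, for all $N\ge1$ and $\alpha>0$,
    \begin{equation*}
        \E\Big[1_{\Esh}\big(\psi(X_n)-\psi(X_p)\big)\Big]\ge\frac{V_\theta(\psi)}{4K}-K^3\varepsilon^2-\frac{bL_b}{N}\Big(3+\frac{2D}{\alpha}\Big).
    \end{equation*}
\end{lemma}
\begin{proof}
    By Eq.~\eqref{eq:exchange}, the left side equals $\Av[r_iu_i1_{\{s_{i+1}-s_i<\alpha\}}]$.
    At most $D/\alpha$ of the gaps $s_{i+1}-s_i$ are as large as $\alpha$, and $|r_iu_i|\le2bL_b$.
    Removing the indicator therefore changes the sum over $i$ by at most $2bL_bD/\alpha$.

    Write $\psi_i=\psi(x_i)$ and $\varepsilon_i=d_*(x_i)-s_i-\psi_i$.
    The upper bound in Eq.~\eqref{eq:model} gives
    \begin{equation*}
        r_iu_i\ge\rho_U(s_i+\psi_i)u_i-K|\varepsilon_iu_i|\ge\rho_U(s_i+\psi_i)u_i-\frac{u_i^2}{4K}-K^3\varepsilon_i^2 .
    \end{equation*}
    Define $\Psi(s,z)\coloneqq\int_0^z\rho_U(s+y)\,dy$.
    By the lower bound in Eq.~\eqref{eq:model}, $\Psi$ is strongly concave in $z$, and
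    \begin{equation*}
        \rho_U(s_i+\psi_i)u_i\ge\Psi(s_i,\psi_{i+1})-\Psi(s_i,\psi_i)+\frac{u_i^2}{2K}.
    \end{equation*}
    For $|z|\le b$ and $s,s'\in[0,D]$, we have $|\Psi(s,z)|\le bL_b$ and $|\Psi(s,z)-\Psi(s',z)|\le Kb|s-s'|$.
    Since the $s_i$ are sorted,
    \begin{align*}
        \sum_{i=0}^{N-1}\big[\Psi(s_i,\psi_{i+1})-\Psi(s_i,\psi_i)\big]
        &=\Psi(s_N,\psi_N)-\Psi(s_0,\psi_0)+\sum_{i=0}^{N-1}\big[\Psi(s_i,\psi_{i+1})-\Psi(s_{i+1},\psi_{i+1})\big]\\
        &\ge-2bL_b-KbD\ge-3bL_b .
    \end{align*}
    Combining these bounds, the left side of the claim is at least
    \begin{equation*}
        \frac{\Av[u_i^2]}{4K}-K^3\Av[\varepsilon_i^2]-\frac{bL_b}{N+1}\Big(3+\frac{2D}{\alpha}\Big).
    \end{equation*}
    The result follows from Eq.~\eqref{eq:variance} and $\Av[\varepsilon_i^2]\le\varepsilon^2$.
\end{proof}

\begin{theorem}[Distribution-free Guarantee]
    \label{thm:free}
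    Suppose that $\Theta$ has diameter at most $R$, that $\|\nabla_\theta d_\theta\|\le G$, and that some $\theta^\circ\in\Theta$ satisfies
    \begin{equation}
        \sup_{\theta\in\Theta}\E\Big[\big(d_*-d_\theta-\langle\nabla_\theta d_\theta,\theta^\circ-\theta\rangle\big)(Y)^2\Big]\le\varepsilon^2. \label{eq:approx}
    \end{equation}
    Then the iterates in Eq.~\eqref{eq:sgd} with $\eta_t=R/(2G\sqrt T)$ satisfy
    \begin{equation*}
        \frac1T\sum_{t=1}^T\E\,V_{\theta_t}(d_*)\le\mathcal{E}_{N,T}\coloneqq\frac{16KGR}{\sqrt T}+\frac{8KGRL_{GR}}{N}\Big(3+\frac{2D}{\alpha}\Big)+10K^4\varepsilon^2 .
    \end{equation*}
\end{theorem}
\begin{proof}
    The projection is nonexpansive and $\|Z\|\le2G$, so
    \begin{equation*}
        \|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-2\eta_t\langle\theta^\circ-\theta_t,Z_t(\theta_t)\rangle+4G^2\eta_t^2 .
    \end{equation*}
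    Summing over $t$ gives $T^{-1}\sum_t\E\langle\theta^\circ-\theta_t,Z_t(\theta_t)\rangle\le2GR/\sqrt T$.
    Conditionally on $\theta_t=\theta$, apply Lemma~\ref{lem:key} with $\psi=\langle\nabla_\theta d_\theta,\theta^\circ-\theta\rangle$ and $b=GR$.
    Its left side is then $\E\langle\theta^\circ-\theta,Z(\theta)\rangle$.
    It remains to use $V_\theta(d_*)=V_\theta(d_*-d_\theta)\le2V_\theta(\psi)+2\varepsilon^2$.
\end{proof}

If $d_\theta$ is linear in $\theta$, as for Mahalanobis and kernel metrics, then $\varepsilon$ is simply the $L^2$ error of approximating $d_*$ by $d_{\theta^\circ}$.
For a general network with $d_*=d_{\theta^\circ}$ and $\|\nabla^2_\theta d_\theta\|\le\Lambda$, one can take $\varepsilon=\Lambda R^2/2$.
A small value of $V_\theta(d_*)$ means that $d_*$ is nearly a function of $d_\theta$, which rules out collapse.
The next theorem gives geometric conditions under which this function must be increasing.

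\begin{theorem}[Convergence to the Optimal Ranking]
    \label{thm:bayes}
    In the setting of Theorem~\ref{thm:free}, let $\mathcal{X}\subset\mathbb{R}^k$ be open and let each $Q_U$ have a positive density on $\mathcal{X}$.
    Assume the following for every $a\in\mathcal{X}$.
    \begin{enumerate}
        \item[(i)] The function $d_*(a,\cdot)$ is continuous, vanishes at $a$, and has connected balls $\{x\colon d_*(a,x)\le r\}$.
        \item[(ii)] The functions $d_\theta(a,\cdot)$ are Lipschitz uniformly in $\theta$, vanish at $a$, and have level sets of Lebesgue measure zero.
    \end{enumerate}
    Assume also that every sequence in $\{d_\theta\colon\theta\in\Theta\}$ has a subsequence converging pointwise to a member of this family.
    Then for every $\delta>0$ there is a constant $C_\delta$, independent of $N$, $T$, $\alpha$ and $\theta_1$, such that
    \begin{equation*}
        \frac1T\sum_{t=1}^T\E\,\mathcal{R}(\theta_t)\le\delta+C_\delta\,\mathcal{E}_{N,T}.
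    \end{equation*}
    In particular, if $\varepsilon=0$, the left side tends to zero as $N,T\to\infty$, for every fixed margin.
\end{theorem}
\begin{proof}
    It suffices to show that $V_{\vartheta_j}(d_*)\to0$ implies $\mathcal{R}(\vartheta_j)\to0$ for deterministic sequences $\vartheta_j\in\Theta$.
    Indeed, this gives $\mathcal{R}(\theta)\le\delta+C_\delta V_\theta(d_*)$ on $\Theta$, and Theorem~\ref{thm:free} applies.
    By passing to subsequences, we may assume that $d_j\coloneqq d_{\vartheta_j}$ converges pointwise to some $d\coloneqq d_\vartheta$.
    We may also assume that, for almost every $U$, the conditional means $h_j(s)\coloneqq\E[d_*(Y)\mid U,d_j(Y)=s]$ satisfy $d_*-h_j(d_j)\to0$ in $L^2(Q_U)$.
    Fix such a context.
    The last convergence also holds in Lebesgue measure on bounded sets.

    Call $s$ exceptional if it is the value of $d$ at a local maximum or minimum.
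    Each exceptional value is the maximum or minimum of $d$ over a ball with rational center and radius, so there are only countably many.
    We claim that $d_*$ is constant on $\{d=s\}$ when $s$ is not exceptional.

    Let $d(x)=s$ and let $B\subset\mathcal{X}$ be an open ball around $x$.
    There are $x^-,x^+\in B$ with $d(x^-)<s<d(x^+)$.
    By pointwise convergence and the Lipschitz bound, there is an open interval $J\ni s$ that, for all large $j$, lies in the image under $d_j$ of every sufficiently small translate of the segment $[x^-,x^+]$.
    A Lipschitz map increases length by at most its Lipschitz constant.
    Integrating over translations orthogonal to the segment, we obtain $c>0$ such that, for all large $j$,
    \begin{equation}
        \mathrm{Leb}\big(B\cap d_j^{-1}(E)\big)\ge c\,\mathrm{Leb}(E)\qquad\text{for all Borel sets }E\subset J. \label{eq:cover}
    \end{equation}
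    Suppose now that $d(x)=d(z)=s$ and $d_*(x)>d_*(z)$.
    Choose $m\in\mathbb{R}$, $\kappa>0$ and balls $B_x\ni x$, $B_z\ni z$ such that $d_*>m+\kappa$ on $B_x$ and $d_*<m-\kappa$ on $B_z$.
    Take $J$ and $c$ for which Eq.~\eqref{eq:cover} holds for both balls, and put $E_j=\{t\in J\colon h_j(t)\le m\}$.
    Then $|d_*-h_j(d_j)|>\kappa$ on $B_x\cap d_j^{-1}(E_j)$ and on $B_z\cap d_j^{-1}(J\setminus E_j)$.
    These sets have total measure at least $c\,\mathrm{Leb}(J)$, which contradicts convergence in measure and proves the claim.

    Finally, let $d(x)$ be nonexceptional and let $d(x)<d(y)$.
    The connected set $\{d_*\le d_*(y)\}$ contains $y$ and the anchor, where $d=0$.
    It therefore contains a point $z$ with $d(z)=d(x)$, and the claim gives $d_*(x)=d_*(z)\le d_*(y)$.
    By (ii), almost surely $d(Y)$ is nonexceptional and $d(Y)\ne d(Y')$.
    Hence $\mathcal{R}(\vartheta)=0$, and $\mathcal{R}(\vartheta_j)\to0$ by dominated convergence.
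\end{proof}

For an example, let $\mathcal{X}$ be connected and let $\varphi$ be a bounded, Lipschitz, real-analytic feature map into a separable Hilbert space, such as that of the Gaussian kernel.
Take $d_M(a,x)=\|M^{1/2}(\varphi(x)-\varphi(a))\|^2$.
Let $\Theta$ consist of the positive semidefinite operators in a closed Hilbert--Schmidt ball that satisfy $\iint d_M\,d\nu\,d\nu=1$, where $\nu$ is a fixed probability measure.
Each $d_M(a,\cdot)$ is then analytic and nonconstant, and $\Theta$ is weakly compact, so all conditions on the family hold.
Moreover, $\varepsilon=0$ whenever $d_*$ belongs to the family.

We now turn to sharp rates.
For the rest of this section, $\mathcal{X}$ is the unit ball $\Ball\subset\mathbb{R}^k$ with $k\ge2$, $\mu$ is the uniform distribution on $\Ball$, and
\begin{equation*}
    d_M(a,x)=(x-a)^\top M(x-a),\qquad \Theta=\{M\succeq0\colon\tr M=1\}.
\end{equation*}
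Thus $D=4$.
The trace constraint fixes the scale, which an unknown link does not identify.
We use the notation $d_H$ for any symmetric matrix $H$, and $\|H\|$ is the Frobenius norm.
Let $\mathcal{P}_K$ be the class of models satisfying Eq.~\eqref{eq:model} with $d_*=d_{M_*}$ for some $M_*\in\Theta$, and with $1/K\le dQ_U/d\mu\le K$.
Positive constants $c$ and $C$ depend only on $k$ and $K$, and may change from line to line.

\begin{lemma}
    \label{lem:geometry}
    Let $\tau\coloneqq1/(8k)$.
    For every $M\in\Theta$ and every anchor $a\in\Ball$, there is a ball $B\subset\Ball$ on which $d_M\ge\tau$ and for which the following hold for all $\alpha\in(0,1]$.
    \begin{enumerate}
        \item[(a)] $\int_B(d_H-h(d_M))^2d\mu\ge c\|H\|^2$ for all symmetric $H$ with $\tr H=0$ and all Borel functions $h$.
        \item[(b)] $\mu(s<d_M<s+\alpha)\ge c\alpha$ for all $s\in d_M(B)$.
        \item[(c)] $\mu(s<d_M<s+\alpha)\le C\alpha$ for all $s\ge\tau$.
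    \end{enumerate}
\end{lemma}
\begin{proof}
    Choose orthonormal coordinates in which $M=\mathrm{diag}(m_1,\dots,m_k)$, $m_1\ge1/k$ and $a_1\le0$.
    Write $z=x-a$, and let $B$ have center $e_1/2$ and radius $1/8$.
    On $B$ we have $z_1\ge3/8$, so $d_M\ge9/(64k)>\tau$.

    For (a), denote the integral by $I^2$, and assume that it is finite.
    Let $\chi_0$ be a fixed smooth function with compact support in the interior of $B$ and integral one.
    For a symmetric matrix $S$, put $\chi=\frac12\sum_{i,l}S_{il}\partial_i\partial_l\chi_0$, so that $\int\chi\,z^\top Az\,dx=\langle S,A\rangle$ for every matrix $A$.
    For $j\ge2$, let $J=e_je_1^\top-e_1e_j^\top$.
    The vector field $JMz$ has zero divergence and is orthogonal to $\nabla d_M=2Mz$.
    With $\omega\coloneqq\mathrm{div}(\chi JMz)$, integration by parts gives
    \begin{equation*}
        \int\omega\,h(d_M)\,dx=0,\qquad\int\omega\,d_H\,dx=-2\langle S,HJM\rangle .
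    \end{equation*}
    The first identity holds for smooth $h$, so the image of the signed measure $\omega\,dx$ under $d_M$ vanishes, and the identity extends to the given $h$.
    Since $|\omega|\le C\|S\|$, the Cauchy--Schwarz inequality yields $|\langle S,HJM\rangle|\le C\|S\|I$.
    Thus every coefficient of the quadratic form
    \begin{equation*}
        z^\top HJMz=m_1z_1(Hz)_j-m_jz_j(Hz)_1
    \end{equation*}
    is bounded by $CI$.
    The coefficient of $z_1z_l$ is $m_1H_{jl}$ for $l\ne j$, and $m_1H_{jj}-m_jH_{11}$ for $l=j$.
    Hence $H'\coloneqq H-(H_{11}/m_1)M$ satisfies $\|H'\|\le CI$.
    The trace conditions give $H=H'-(\tr H')M$, which proves (a).

    For (b), let $s=d_M(y)$ with $y\in B$.
    Consider the segments $\{y+w+te_1\colon|t|\le1/8\}$ with $w\perp e_1$ and $\|w\|\le1/(128k)$.
    They lie in $\Ball$, and along each of them $1/(2k)\le\partial_1d_M\le4$.
    At $t=0$, we have $|d_M-s|\le4\|w\|\le1/(32k)$.
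    Each segment therefore meets $\{s<d_M<s+\alpha\}$ in length at least $\frac14\min\{\alpha,1/(32k)\}$, and we integrate over $w$.

    For (c), use polar coordinates around $a$.
    At radius $r\le2$, the radial derivative of $d_M$ is $2d_M/r$, which is at least $\tau$ wherever $d_M\ge\tau$.
    Each ray thus meets the set in length at most $\alpha/\tau$.
\end{proof}

We also need a standard stochastic approximation bound, in the form below.

\begin{lemma}
    \label{lem:recursion}
    Let $p,\gamma>0$ and $\beta,\sigma\ge0$.
    Suppose that an update direction satisfies
    \begin{equation*}
        \E\langle M_*-M,Z(M)\rangle\ge p\big(\gamma\|M_*-M\|^2-\beta\big),\qquad\E\|Z(M)\|^2\le p\sigma^2
    \end{equation*}
    for all $M\in\Theta$.
    Then the projected iterates with $\eta_t=1/(\gamma p(t+1))$ satisfy $\E\|M_{T+1}-M_*\|^2\le\beta/\gamma+\sigma^2/(\gamma^2pT)$.
\end{lemma}
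\begin{proof}
    With $a_t=\E\|M_t-M_*\|^2$, expanding the square gives $a_{t+1}\le(1-2\eta_t\gamma p)a_t+2\eta_tp\beta+\eta_t^2p\sigma^2$.
    Hence $t(t+1)a_{t+1}\le(t-1)ta_t+2\beta t/\gamma+\sigma^2/(\gamma^2p)$, and we sum over $t=1,\dots,T$.
\end{proof}

\begin{theorem}[Rate of Semi-hard Mining]
    \label{thm:rate}
    There is $\gamma=\gamma(k,K)>0$ such that, for every model in $\mathcal{P}_K$, every $M_1\in\Theta$, all $N,T\ge1$ and all $\alpha>0$, the iterates in Eq.~\eqref{eq:sgd} with $\eta_t=1/(\gamma(t+1))$ satisfy
    \begin{equation*}
        \E\|M_{T+1}-M_*\|^2\le C\left\{\frac1T+\frac{(1+\alpha^{-1})^2}{N^2}\right\}.
    \end{equation*}
\end{theorem}
\begin{proof}
    Let $H=M_*-M$, and apply Lemma~\ref{lem:key} with $\psi=d_H$, $b=4\|H\|\le4\sqrt2$ and $\varepsilon=0$.
    Lemma~\ref{lem:geometry}(a) and $dQ_U/d\mu\ge1/K$ give $V_M(\psi)\ge c\|H\|^2$.
    Thus, for some $\gamma>0$,
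    \begin{equation*}
        \E\langle H,Z(M)\rangle\ge2\gamma\|H\|^2-\frac{C(1+\alpha^{-1})}{N}\|H\|\ge\gamma\|H\|^2-\frac{C(1+\alpha^{-1})^2}{N^2}.
    \end{equation*}
    Since $\|Z\|\le8$, Lemma~\ref{lem:recursion} applies with $p=1$.
\end{proof}

Theorem~\ref{thm:rate} gives the parametric rate once $N$ is of order $\sqrt T$.
We next show that no method can reach this rate with batches of smaller order.

\begin{theorem}[Lower Bound]
    \label{thm:lower}
    Let $K\ge8$.
    For all $N,T\ge1$, every estimator $\widehat M$ based on $T$ batches satisfies
    \begin{equation*}
        \sup_{\mathcal{P}_K}\E\|\widehat M-M_*\|^2\ge c\left\{\frac1T+\frac1{(NT)^{2/3}}\right\}.
    \end{equation*}
\end{theorem}
\begin{proof}
    Place the anchor at the origin, and let $s(x)=\|x\|^2/k$, $g(x)=x_1^2-x_2^2$ and $m=\int s\,d\mu$.
    Under $\mu$, the variable $s$ has a bounded density, and $g$ has conditional mean zero given $s$.
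    For $0<\delta\le1/(8k)$, consider the two targets
    \begin{equation*}
        M^{(0)}=I/k,\qquad M^{(1)}=I/k+\delta\,\mathrm{diag}(1,-1,0,\dots,0),
    \end{equation*}
    whose distances are $s$ and $s+\delta g$.

    The context is a sequence $U=(\sigma_j)_{j\in\mathbb{Z}}$ of independent uniform signs.
    With $h=10\delta$ and $w(t)=\cos(\pi t/2)1_{\{|t|<1\}}$, define
    \begin{equation*}
        W(t)\coloneqq\sum_j\sigma_jw(t/h-j).
    \end{equation*}
    Since $\sum_jw(t-j)^2=1$, we have $\E W(t)=0$, $\E W(t)^2=1$ and $|W|\le\sqrt2$.
    The Lipschitz constant of $W$ is at most $\pi/(\sqrt2h)<1/(4\delta)$.
    In both models, let $Q_U$ have the $\mu$-density
    \begin{equation*}
        q\coloneqq1+\tfrac12\,g\,W(s)\in[1/4,2].
    \end{equation*}
    Note that $s$ has the same distribution under $Q_U$ as under $\mu$.
    With $\zeta_0=\int W(s)\,d\mu$ and $\zeta_1=\int gq\,d\mu$, take the links
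    \begin{equation*}
        \rho_U^{(0)}(t)=1+\tfrac14\big(m-t-2\delta W(t)+2\delta\zeta_0\big),\qquad\rho_U^{(1)}(t)=1+\tfrac14\big(m-t+\delta\zeta_1\big).
    \end{equation*}
    Their slopes lie in $[-3/8,-1/8]$.
    The functions $r^{(0)}=\rho_U^{(0)}(s)$ and $r^{(1)}=\rho_U^{(1)}(s+\delta g)$ are at least $1/2$ and have $Q_U$-mean one.
    Both models therefore belong to $\mathcal{P}_K$.

    The negatives $\mathbf{Y}=(Y_1,\dots,Y_N)$ have the same joint distribution with $U$ in both models.
    Given $\mathbf{Y}$, the positive has $\mu$-density $p_i(x)=\E[r^{(i)}(x)q(x)\mid\mathbf{Y}]\ge1/8$ in model $i$.
    Moreover,
    \begin{equation*}
        (r^{(0)}-r^{(1)})\,q=\frac\delta4\,(\Gamma+\zeta q),\qquad\Gamma\coloneqq\big(g-2W(s)\big)\big(1+\tfrac12gW(s)\big),\qquad\zeta\coloneqq2\zeta_0-\zeta_1 .
    \end{equation*}
    The function $\Gamma$ is bounded, and $\E\Gamma(x)=g(x)-g(x)\E W(s(x))^2=0$ for every $x$.
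    Suppose that $|s(Y_l)-s(x)|\ge2h$ for all $l$.
    Then the likelihood $\prod_lq(Y_l)$ involves none of the signs on which $W(s(x))$ depends, so $\E[\Gamma(x)\mid\mathbf{Y}]=0$.
    The complementary event has probability at most $\min\{1,CNh\}$.
    Also, $\zeta=\int(2-g^2/2)W(s)\,d\mu=\sum_j\sigma_jb_j$, where $\max_j|b_j|\le Ch$ and $\sum_j|b_j|\le C$, so that $\E\zeta^2\le Ch$.
    Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, we obtain for one observed batch
    \begin{equation*}
        \mathrm{KL}\le8\,\E\int(p_0-p_1)^2d\mu\le C\delta^2\big(\min\{1,N\delta\}+\delta\big)\le C\delta^2\min\{1,N\delta\}.
    \end{equation*}
    Choose $\delta=c_0\max\{T^{-1/2},(NT)^{-1/3}\}$, with $c_0=c_0(k)$ small enough that $\delta\le1/(8k)$ and $T\cdot\mathrm{KL}\le1/2$.
    By Pinsker's inequality, the two distributions of the full sample are within total variation distance $1/2$.
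    Since $\|\widehat M-M^{(0)}\|^2+\|\widehat M-M^{(1)}\|^2\ge\delta^2$ for every sample, the two risks sum to at least $\delta^2/2$.
\end{proof}

For smaller batches, the lower bound is attained by mining on both sides of the positive.
Call a negative $Y_l$ admissible if it immediately precedes or follows $X_p$ in the sorted batch, $|d_M(Y_l)-d_M(X_p)|<\alpha$, and both distances are at least $\tau$.
Let $\widetilde Z(M)$ be the sum of $\nabla_Md_M(Y_l)-\nabla_Md_M(X_p)$ over the admissible negatives, of which there are at most two.

\begin{proposition}
    \label{prp:two_sided}
    There is $\gamma=\gamma(k,K)>0$ such that, for every model in $\mathcal{P}_K$ and $0<\alpha\le1/N$, the iterates in Eq.~\eqref{eq:sgd} with $\widetilde Z$ in place of $Z$ and $\eta_t=1/(\gamma N\alpha(t+1))$ satisfy
    \begin{equation*}
        \E\|M_{T+1}-M_*\|^2\le C\left\{\alpha^2+\frac1{N\alpha T}\right\}.
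    \end{equation*}
\end{proposition}
\begin{proof}
    Let $H=M_*-M$, $\psi=d_H$, $p=N\alpha\le1$ and $I_i=1_{\{s_i\ge\tau,\ s_{i+1}-s_i<\alpha\}}$.
    Applying Eq.~\eqref{eq:exchange} to both neighbors gives
    \begin{equation*}
        \E\langle H,\widetilde Z(M)\rangle=\Av\big[I_i(r_i-r_{i+1})u_i\big],\qquad\E\|\widetilde Z(M)\|^2\le C\Av\big[I_i(r_i+r_{i+1})\big]\le C\Av[I_i].
    \end{equation*}
    By Eq.~\eqref{eq:model}, $r_i-r_{i+1}=\lambda_i(s_{i+1}-s_i+u_i)$ for some $\lambda_i\in[1/K,K]$.
    The inequality $(y+u)u\ge(u^2-y^2)/2$ and Eq.~\eqref{eq:variance} then yield
    \begin{equation*}
        \E\langle H,\widetilde Z(M)\rangle\ge\frac1{2K}\Av\big[I_iv_\psi(s_i)\big]-\frac{K\alpha^2}2\Av[I_i].
    \end{equation*}
    Ties have probability zero.
    By exchangeability, $\Av[I_iF(s_i)]=\E[(\pi F)(d_M(Y))]$ for bounded $F$, possibly depending on $U$, where
    \begin{equation*}
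        \pi(s)\coloneqq1_{\{s\ge\tau\}}\Big[1-\big(1-Q_U(s<d_M<s+\alpha)\big)^N\Big].
    \end{equation*}
    Lemma~\ref{lem:geometry}(c) gives $\pi\le Cp$, and hence $\Av[I_i]\le Cp$.
    Lemma~\ref{lem:geometry}(b) gives $\pi\ge1-e^{-cp}\ge cp$ on $d_M(B)$.
    With $h(s)=\E[\psi(Y)\mid U,d_M(Y)=s]$, Lemma~\ref{lem:geometry}(a) now implies
    \begin{equation*}
        \Av\big[I_iv_\psi(s_i)\big]=\E\Big[\pi(d_M(Y))\big(\psi(Y)-h(d_M(Y))\big)^2\Big]\ge cp\|H\|^2 .
    \end{equation*}
    Thus Lemma~\ref{lem:recursion} applies with $\beta=C\alpha^2$ and $\sigma^2=C$.
\end{proof}

\begin{corollary}[Minimax Rate and Critical Batch Size]
    \label{cor:minimax}
    Let $K\ge8$.
    Uniformly in $N,T\ge1$,
    \begin{equation}
        \inf_{\widehat M}\sup_{\mathcal{P}_K}\E\|\widehat M-M_*\|^2\asymp\frac1T+\frac1{(NT)^{2/3}}. \label{eq:minimax}
    \end{equation}
    For a sequence of batch sizes $N=N_T$, the following are equivalent.
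    \begin{enumerate}
        \item[(a)] Some estimator has worst-case risk $O(1/T)$.
        \item[(b)] $\liminf_{T\to\infty}N_T/\sqrt T>0$.
        \item[(c)] Ordinary semi-hard mining, run as in Theorem~\ref{thm:rate} with any fixed margin, has worst-case risk $O(1/T)$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    In Proposition~\ref{prp:two_sided}, take $\alpha=(NT)^{-1/3}$ if $N\le\sqrt T$, and $\alpha=1/N$ otherwise.
    Together with Theorem~\ref{thm:lower}, this gives Eq.~\eqref{eq:minimax}, which shows that (a) implies (b).
    Theorem~\ref{thm:rate} shows that (b) implies (c), and (c) clearly implies (a).
\end{proof}

Finally, we compare semi-hard mining with losses that are convex in the distances.
These include the triplet loss summed over all negatives, the triplet loss with the hardest negative~\citep{hermans2017}, and the InfoNCE loss~\citep{oord2018}, with any fixed margin or temperature.

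\begin{proposition}
    \label{prp:convex}
    Let $K\ge8$.
    For every $N\ge1$ and every convex $\ell\colon\mathbb{R}^{N+1}\to\mathbb{R}$, there is a model in $\mathcal{P}_K$ under which
    \begin{equation*}
        \mathcal{L}(M)\coloneqq\E\,\ell\big(d_M(X_p),d_M(Y_1),\dots,d_M(Y_N)\big)
    \end{equation*}
    has a minimizer $M$ over $\Theta$ with $\|M-M_*\|>1/9$.
\end{proposition}
\begin{proof}
    Take $X_a=0$ and $Q_U=\mu$, and keep $s$ and $m$ from the proof of Theorem~\ref{thm:lower}.
    Let $M(t)=(1-t)I/k+te_1e_1^\top$, so that $d_{M(t)}=s+tg$, where now $g(x)=x_1^2-s(x)$.
    Consider two models, with targets $M(t_i^*)$ and likelihood ratios $r^{(i)}=1+\lambda_i(m-s-t_i^*g)$, where
    \begin{equation*}
        (\lambda_1,t_1^*)=(1/2,1/3),\qquad(\lambda_2,t_2^*)=(1/8,2/3).
    \end{equation*}
    Both belong to $\mathcal{P}_K$, and $r^{(1)}\le3/2\le2r^{(2)}$.
    In each model, $\mathcal{L}$ is convex and invariant under conjugation by the orthogonal maps that send $e_1$ to $\pm e_1$.
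    Averaging over these maps shows that its minimum over $\Theta$ equals its minimum over $\{M(t)\}\cap\Theta$.

    Let $F(t)$ be the loss of a batch at $M(t)$, and let $\E_0$ denote expectation when all $N+1$ points are drawn independently from $\mu$.
    Let $(w_0,\dots,w_N)$ be the subgradient of $\ell$ of least norm at $(s(X_p),s(Y_1),\dots,s(Y_N))$, and put $\xi=w_0g(X_p)+\sum_{l=1}^Nw_lg(Y_l)$.
    Then $b(t)\coloneqq F(t)-F(0)-t\xi$ is convex, nonnegative and zero at $t=0$, so it is nondecreasing for $t\ge0$.
    Under $\E_0$, the variable $\xi$ has conditional mean zero given the $N+1$ values of $s$.
    With $\beta=\E_0[g(X_p)\xi]$, the risk in model $i$ is therefore
    \begin{equation*}
        \mathcal{L}_i(M(t))=\mathcal{L}_i(M(0))-\lambda_it_i^*\beta\,t+\E_0\big[r^{(i)}(X_p)\,b(t)\big].
    \end{equation*}
    Suppose that, in both models, every minimizing $t$ satisfies $|t-t_i^*|<1/6$, and choose minimizers $t_1$ and $t_2$.
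    Then $0<t_1<1/2<t_2$, and $t_2$ is not a minimizer in the first model.
    Hence
    \begin{equation*}
        \frac{\beta(t_2-t_1)}6<\E_0\big[r^{(1)}(X_p)(b(t_2)-b(t_1))\big]\le2\,\E_0\big[r^{(2)}(X_p)(b(t_2)-b(t_1))\big]\le2\cdot\frac{\beta(t_2-t_1)}{12},
    \end{equation*}
    which is a contradiction.
    Thus some minimizer is at distance at least $\frac16\sqrt{1-1/k}>\frac19$ from its target.
\end{proof}

\section{Concluding Remarks}
\begin{itemize}
    \item Semi-hard mining has a statistical role in addition to stabilizing training.
    It compares the positive with a negative at almost the same distance, which cancels the unknown relation between distance and similarity.
    This is why the method needs neither a model for that relation nor more than one positive per anchor.
    \item The results give concrete rules for the batch size and the margin.
    For the usual rule, any fixed margin works, and batches of order $\sqrt T$ give the best possible rate.
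    If only smaller batches are affordable, the two-sided rule with $\alpha\asymp(NT)^{-1/3}$ is rate-optimal.
    The need for large batches comes from the variation of $Q_U$ between anchors; if all anchors shared one negative distribution, negatives could be pooled across batches.
    \item The guarantees are global for models in which the distance is linear in the parameter.
    For deep networks, they are informative only when the linearization error in Eq.~\eqref{eq:approx} is small, and we do not claim global convergence beyond that regime.
    Proposition~\ref{prp:convex} concerns a loss fixed in advance and does not cover a temperature tuned on the data.
    The rate in Eq.~\eqref{eq:minimax} is sharp in $N$ and $T$, while its dependence on the dimension remains open.
\end{itemize}

\end{document}
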